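# Subsolutions and importance sampling: sharp conditions on tails and on mollification

Claude

*Autonomous unpublished manuscript*

### Abstract

Dupuis and Wang proved that a smooth subsolution of an Isaacs equation bounds the second moment of the associated importance sampling estimator, for uniformly recurrent Markov additive processes with all exponential moments. We prove a nonasymptotic form of their theorem under weaker hypotheses. Uniform recurrence is replaced by a drift condition that controls the eigenfunctions, and the moment assumption by a nonlocal inequality for the subsolution. The subsolution may depend on the scaling parameter $n$, provided its gradient and controls have Lipschitz constants $o(n)$. The moment assumption cannot simply be deleted: the original statement fails for every iid law whose moment generating function is finite near the origin but not everywhere. We also determine how small the parameter $\delta$ in the exponential mollification of a piecewise affine subsolution can be, if the second moment bound is to hold for every model in a class. The threshold is $\delta=1/n$ for iid increments. For finite Markov chains it is $\delta=2/n$ when the weights are corrected by the eigenfunctions, and without this correction no multiple of $1/n$ suffices.

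# 1 Introduction

Dupuis and Wang [7] showed that importance sampling schemes for rare events can be designed and analyzed by means of subsolutions of an Isaacs equation. Their main result [7, Theorem 8.1] concerns $E\exp\{-nF(X_n)\}$, where $X_n$ is the mean of $n$ increments driven by a Markov chain. It says that the estimator $Z^n$ attached to a subsolution $\bar W$ with $\bar W(\cdot,1)\le 2F$ satisfies

$$\liminf_{n\to\infty}-\frac1n\log \bar E(Z^n)^2\ge \bar W(0,0). \tag{1.1}$$

Three kinds of hypotheses enter. The chain is uniformly recurrent, the increments have all exponential moments, and the subsolution is smooth and independent of $n$. Each is questioned in [7] itself. Remark 4.2 there suggests that the first can be relaxed, and Section 10.4 that the second is unnecessary. Remark 9.2 and Section 11 discuss reducing or omitting the mollification of a piecewise affine subsolution.

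We take up all three questions. Our main result, Theorem 4.1, is a bound for every $n$ on the same estimator, and it contains [7, Theorem 8.1]. It allows unbounded eigenfunctions, under a drift condition, and subsolutions that depend on $n$. It also allows increments with only some exponential moments, provided the subsolution satisfies an inequality that accounts for single large jumps. This inequality holds automatically for the exponential weighting of [7] when $n\delta\ge2$. For iid increments with regular exponential tails and a single state-dependent tilt, it is necessary, up to a borderline case, for the bound to hold on all time intervals and from all starting points.

Our second contribution concerns the mollification parameter $\delta=\delta_n\to0$. The table lists conditions under which the $p$th moment, $p>1$, decays at the rate given by the unmollified subsolution.

| Model | Sufficient condition | Some model in the class fails for $n\delta_n\le c$ if |
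|---|---|---|
| iid, moment generating function finite near the tilts | $n\delta_n\ge 2(p-1)/p$ | $c<2(p-1)/p$ |
| Finite chains, weights corrected by the eigenfunctions | $n\delta_n\ge2$ | $c<2$ |
| Finite chains, weights of [7] | $n\delta_n\to\infty$ | $c<\infty$ |

The first sufficient condition comes from a time reversal of the random walk. The counterexamples cover $\delta=0$, so there is no general analogue of (1.1) without mollification, in agreement with the conjecture in [7, Section 11].

The closest earlier work is the following. Budhiraja and Dupuis [2] treat state-dependent dynamics and exact decay rates, with moment generating functions that are finite everywhere. Dupuis, Sezer and Wang [5] allow $\delta_n\to0$ with $n\delta_n\to\infty$ for queueing networks. Blanchet, Glynn and Leder [1] turn subsolutions into Lyapunov inequalities and use them to choose mollification parameters. Our proof of Theorem 4.1 is an argument of that type. For diffusions, prelimit bounds appear in [6], and some discontinuous controls are treated in [14]. Chan and Lai [4] remove uniform recurrence for mixtures of tilts that are drawn once, at time zero.

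The sufficient conditions in the last two rows of the table are essentially known. The choice $\delta=2/n$ gives a static mixture as in [13], and the inequality behind both rows is standard in sequential prediction under logarithmic loss [3]. To our knowledge the jump inequality, the first row and the three matching counterexamples are new.

Sections 2 and 3 describe the model and the schemes, and Section 4 states the main result. Section 5 examines the jump inequality and Section 6 the mollification. Section 7 gives examples. The proofs are in the appendices.

**Notation.** $E$ is expectation under the original law and $\bar E$ under the sampling law. The letter $C$ denotes a finite constant, independent of $n$, whose value may change. Statement numbers in [7] refer to the version of May 12, 2006.

# 2 The general setup

Let $Y$ be a Markov chain on a measurable space $S$ with $Y_0=y_0$, and let $b_j\in\mathbb R^d$ be increments. Given the past, $(Y_{j+1},b_{j+1})$ has law $P(Y_j,dy',dz)$. Put

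$$X_j\doteq\frac1n\sum_{i=1}^j b_i,\qquad 0\le j\le n.$$

The increments are iid when $S$ is a single point.

Fix a compact set $\Theta\subset\mathbb R^d$ of tilts, and let $R\doteq\max_{\alpha\in\Theta}|\alpha|$. Suppose that for each $\alpha\in\Theta$ a number $H(\alpha)$ and a measurable function $r(\cdot;\alpha)>0$ satisfy

$$\int e^{\langle\alpha,z\rangle}r(y';\alpha)P(y,dy',dz)=e^{H(\alpha)}r(y;\alpha),\qquad y\in S. \tag{2.1}$$

Define

$$\ell(\alpha)=\ell(\alpha;y,y',z)\doteq\langle\alpha,z\rangle-H(\alpha)+\log r(y';\alpha)-\log r(y;\alpha).$$

Then $e^{\ell(\alpha)}P(y,dy',dz)$ is a probability measure. In the iid case $r\equiv1$ and $H$ is the log-moment generating function.

**Condition 2.1** *$H$ is Lipschitz on $\Theta$, and there are measurable functions $g:S\to[1,\infty)$, $V:S\to[0,\infty)$ and $\psi:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *For all $y\in S$ and $\alpha,\alpha'\in\Theta$,*
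$$|\log r(y;\alpha)|\le g(y),\qquad |\log r(y;\alpha)-\log r(y;\alpha')|\le g(y)|\alpha-\alpha'|.$$

2. *For every $\varepsilon\in(0,1]$,*
$$A_\varepsilon\doteq\sup_{y\in S}\int(1+|z|)^2e^{\psi(z)+5g(y)+5g(y')+\varepsilon[V(y')-V(y)]}P(y,dy',dz)<\infty.$$

Part 2 is a drift condition of Donsker–Varadhan type, as in [10]. The function $\psi$ measures how much of the tail of the increments is at our disposal. No continuity in $y$ is assumed.

**Remark 2.1** In [7], $S$ is Polish and $P(y,dy',dz)=p(y,dy')m(dz|y')$. Condition 4.1 there requires that $p$ and $m$ be weakly continuous, that some power of $p$ lie between two positive multiples of a fixed probability measure, and that $\sup_y\int e^{\langle\alpha,z\rangle}m(dz|y)<\infty$ for all $\alpha$. By [7, Lemma 5.1], which is based on [9], equation (2.1) is then solvable for every $\alpha$, with $H$ finite and convex. Moreover, on compact sets $r$ is bounded above and away from zero and is Lipschitz in $\alpha$, uniformly in $y$. Hence Condition 2.1 holds for any $\Theta$, with $g$ constant, $V\equiv0$ and $\psi(z)=3R|z|$.

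# 3 Subsolutions and importance sampling

**Definition 3.1** *A* subsolution/control *consists of a continuously differentiable function $\bar W$ on $\mathbb R^d\times[0,1]$, a partition of unity $\rho_1,\dots,\rho_K$, and $\Theta$-valued functions $\alpha_k,w_k$ of $(x,t)$, such that*

$$-D\bar W=\sum_{k=1}^K\rho_k(\alpha_k+w_k),\qquad \bar W_t\ge\sum_{k=1}^K\rho_k\big[H(\alpha_k)+H(w_k)\big]. \tag{3.1}$$

*It has Lipschitz constant $\Lambda$ if the changes of these functions between any two points $(x,t)$ and $(x',t')$ satisfy*

$$\sum_k|\Delta\rho_k|+\max_k\big(|\Delta\alpha_k|+|\Delta w_k|\big)\le\Lambda\big(|x-x'|+|t-t'|\big).$$

We always assume that some finite $\Lambda$ exists.

This includes the generalized subsolution/controls of [7, Definition 6.1]. There $D\bar W=\sum\rho_ks_k$ and $\bar W_t=\sum\rho_kr_k$, with bounded Lipschitz data. After the infimum in their Hamiltonian is evaluated, their inequality reads $r_k\ge H(\alpha_k)+H(-s_k-\alpha_k)$. One takes $w_k\doteq-s_k-\alpha_k$.

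The scheme is that of [7, Section 7]. Given $X_j=x$ and $Y_j=y$, the next step is drawn from $f_j\,P(y,dy',dz)$, where

$$f_j\doteq\sum_{k=1}^K\rho_k(x,j/n)\exp\big\{\ell(\alpha_k(x,j/n);y,y',z)\big\}.$$

For a Borel function $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$, the estimator $Z^n\doteq e^{-nF(X_n)}\prod_{j<n}f_j^{-1}$ is unbiased for $Ee^{-nF(X_n)}$. Its moments are

$$\bar E(Z^n)^p=E\Big[e^{-npF(X_n)}\prod_{j=0}^{n-1}f_j^{1-p}\Big]. \tag{3.2}$$

Suppose that $\gamma\doteq\lim-\frac1n\log Ee^{-nF(X_n)}$ exists. By Jensen's inequality the $p$th moment cannot then decay at a rate larger than $p\gamma$.

# 4 Statement of the main result

When $H$ is not finite everywhere, an increment of order $n$ can have probability $e^{-O(n)}$. This is familiar from sample path large deviations [11]. During such a jump the control keeps the value it had at the point of departure, so the differential relations (3.1) do not control the likelihood ratio. We therefore impose the *jump inequality*: for all $x,z\in\mathbb R^d$ and $t\in[0,1]$,

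$$n\big[\bar W(x,t)-\bar W(x+z/n,t)\big]\le\log\sum_{k=1}^K\rho_k(x,t)e^{\langle\alpha_k(x,t),z\rangle}+\psi(z). \tag{4.1}$$

**Theorem 4.1** *Assume Condition 2.1. For every $\varepsilon>0$ there is $C_\varepsilon<\infty$, depending only on $\varepsilon$, $y_0$ and the quantities in that condition, with the following property. Let $n\in\mathbb N$, and let a subsolution/control with Lipschitz constant $\Lambda$ satisfy (4.1) and $\bar W(\cdot,1)\le2F$. Then*

$$\bar E(Z^n)^2\le C_\varepsilon\exp\big\{-n\bar W(0,0)+\varepsilon n+C_\varepsilon\Lambda\big\}.$$

*If $V\equiv0$, the same statement holds with $\varepsilon=0$.*

The proof is in Appendix A. The constants do not depend on the subsolution, which gives the first part of the next corollary. The second part follows from Remark 2.1 and part 1 of Proposition 5.1.

**Corollary 4.2**

1. *Assume Condition 2.1. For each $n$, let $\bar W^n$ belong to a subsolution/control that satisfies (4.1) and $\bar W^n(\cdot,1)\le2F$ and has Lipschitz constant $\Lambda_n=o(n)$. Then*
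$$\liminf_{n\to\infty}\Big[-\frac1n\log\bar E(Z^n)^2-\bar W^n(0,0)\Big]\ge0.$$

2. *Under the hypotheses of [7, Theorem 8.1], $\bar E(Z^n)^2\le Ce^{-n\bar W(0,0)}$ for all $n$.*

# 5 The role of the jump inequality

## 5.1 Schemes for which it is automatic

We first recall the exponential weighting of [7, Section 9.3]. Given constants $\alpha_k\in\Theta$ and $c_k\in\mathbb R$, let

$$\bar W_k(x,t)\doteq-2\langle\alpha_k,x\rangle+c_k-2(1-t)H(\alpha_k),$$

$$\bar W^\delta\doteq-\delta\log\sum_ke^{-\bar W_k/\delta},\qquad \rho_k\doteq\frac{e^{-\bar W_k/\delta}}{\sum_ie^{-\bar W_i/\delta}}. \tag{5.1}$$

With $w_k=\alpha_k$ this is a subsolution/control, and its Lipschitz constant is $O(1/\delta)$. Also $0\le\min_k\bar W_k-\bar W^\delta\le\delta\log K$. Write $\sigma(z)\doteq\max_{\alpha\in\Theta}\langle\alpha,z\rangle$.

**Proposition 5.1** *Inequality (4.1) holds in each of the following cases.*

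1. *For every subsolution/control, with $\psi(z)=3R|z|$.*
2. *When the $\alpha_k$ are constant and all $\rho_k\ge\rho_*>0$, with $\psi=\sigma-\log\rho_*$.*
3. *For exponential weighting with $n\delta\ge2$, with $\psi=\sigma$.*

*In cases 2 and 3, part 2 of Condition 2.1 holds with $V\equiv0$ if $g$ is bounded and $\sup_y\int e^{\langle\alpha,z\rangle}P(y,dy',dz)<\infty$ for all $\alpha$ in a neighborhood of $\Theta$.*

In the last two cases, therefore, exponential moments are needed only near $\Theta$. The mechanism is that of a defensive mixture [8]: some component is always suited to the jump that occurs. The proof in [7] cannot use this, because its first step replaces $f_j$ by a geometric mean.

## 5.2 Necessity

In this subsection the increments are iid with law $\mu$, and $\Theta$ lies in the interior of $\{H<\infty\}$. We consider subsolution/controls with $K=1$ that do not depend on $n$, and write $\alpha=\alpha_1$.

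For $0\le t<t'\le1$, let $Z^n_{x,t,t'}$ be the estimator obtained by starting the scheme from $x$ at step $\lfloor nt\rfloor$ and stopping it at step $\lfloor nt'\rfloor$, with $F=\bar W(\cdot,\lfloor nt'\rfloor/n)/2$. We say that *the bound holds locally* if, for all such $x,t,t'$,

$$\liminf_{n\to\infty}-\frac1n\log\bar E(Z^n_{x,t,t'})^2\ge\bar W(x,t).$$

**Theorem 5.2**

1. *Suppose that $H$ is finite near the origin but not everywhere. Then there are a set $\Theta$, a subsolution/control and a half-space $A$, with $\bar W(\cdot,1)\le0$ on $A$, such that (1.1) fails for the estimator of $P\{X_n\in A\}$.*

2. *Suppose that $\mu$ has a density equal to $e^{-h(z)+o(|z|)}$ as $|z|\to\infty$. Here $h$ is continuous, positively homogeneous of degree one, and positive away from the origin. Consider the inequality*
$$\bar W(x,t)-\bar W(x+\zeta,t)\le\langle\alpha(x,t),\zeta\rangle+\theta h(\zeta)\quad\text{for all }x,\zeta,t. \tag{5.2}$$
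*If (5.2) holds for some $\theta<1$, then the bound holds locally. If the bound holds locally, then (5.2) holds with $\theta=1$.*

Thus, among iid laws with $H$ finite near the origin, (1.1) is valid for all subsolution/controls if and only if $H$ is finite everywhere. The proofs for this section are in Appendix B.

# 6 Mollification

Let $\bar W\doteq\min_k\bar W_k$ satisfy $\bar W(\cdot,1)\le2F$, and use the weights (5.1) with $\delta=\delta_n\to0$. When $\delta=0$, the weights are concentrated on the indices that attain the minimum. We ask when

$$\liminf_{n\to\infty}-\frac1n\log\bar E(Z^n)^p\ge\frac p2\bar W(0,0). \tag{6.1}$$

Corollary 4.2 addresses $p=2$ and $n\delta_n\to\infty$. We now turn to the critical scale, where $\delta_n$ is of order $1/n$.

For Markov chains we also consider the *corrected weights*

$$\tilde\rho_k(x,t,y)\propto e^{-\bar W_k(x,t)/\delta}\,r(y;\alpha_k)^{2/(n\delta)}.$$

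**Theorem 6.1** *Let $p>1$. Assume that (2.1) holds for $\alpha_1,\dots,\alpha_K$. Condition 2.1 is not required.*

1. *Suppose that the increments are iid and that $H$ is finite near each $\alpha_k$. If $n\delta\ge2(p-1)/p$, then*
$$\bar E(Z^n)^p\le Cn^{2d}\exp\{-np\bar W^\delta(0,0)/2\}.$$

2. *Suppose that the $r(\cdot;\alpha_k)$ are bounded away from zero and that $n\delta\ge2$. With the corrected weights, on every path,*
$$Z^n\le C\exp\{-n\bar W^\delta(0,0)/2\}.$$

3. *Suppose that the $\log r(\cdot;\alpha_k)$ are bounded and that $n\delta\ge2$. With the weights (5.1), on every path,*
$$Z^n\le C\exp\{-n\bar W^\delta(0,0)/2+C/\delta\}.$$

*The constants do not depend on $n$ or $\delta$. Hence (6.1) holds in cases 1 and 2, and it holds in case 3 when $n\delta_n\to\infty$.*

None of these conditions on $\delta$ can be improved over its class of models.

**Theorem 6.2** *Let $p>1$ and $c>0$. In each case below there are a model satisfying [7, Condition 4.1], functions $\bar W_k$, and $F$, with $\bar W(\cdot,1)=2F$ and $\bar W(0,0)=2\gamma$, such that*

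$$\limsup_{n\to\infty}-\frac1n\log\bar E(Z^n)^p<p\gamma\qquad\text{whenever }0\le n\delta_n\le c\text{ for all }n.$$

1. *$c<2(p-1)/p$. The increments are iid with finite support.*
2. *$c<2$. The chain is finite and $r(\cdot;\alpha_k)\equiv1$, so that the two kinds of weights agree.*
3. *$c$ is arbitrary. The chain is finite and the weights are (5.1).*

Both theorems are proved in Appendix C.

**Remark 6.1** Part 1 of Theorem 6.1 is not a pathwise estimate. When $n\delta<2$, the likelihood ratio can exceed the bound of part 2 by an exponential factor on some paths. We dominate the excess by a product of densities in which the weights are evaluated at the *end* of each step. This product is a probability density for the walk run backward. The idea resembles the forward–backward decomposition of Lyons and Zheng [12]. For a Markov chain the backward kernels need not be normalized, and part 2 of Theorem 6.2 shows that the result is then false.

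**Remark 6.2** For $p=2$, the example in part 3 of Theorem 6.2 has $K=3$. With $\delta_n=c/n$, its Lipschitz constant is at most an absolute constant times $n/c$. So the condition $\Lambda_n=o(n)$ in Corollary 4.2 cannot be replaced by $\Lambda_n\le\kappa n$ for any universal $\kappa>0$.

# 7 Examples

## 7.1 Example: An autoregressive chain

Let $Y_{j+1}=\Gamma Y_j+\xi_{j+1}$ in $\mathbb R^m$ and $b_j=BY_j$. Assume that $a\doteq\|\Gamma\|<1$ and that the $\xi_j$ are iid with $Ee^{c|\xi_1|^2}<\infty$ for some $c>0$. Equation (2.1) is solved by

$$H(\alpha)=\log Ee^{\langle\alpha,B(I-\Gamma)^{-1}\xi_1\rangle},\qquad r(y;\alpha)=e^{\langle\alpha,B\Gamma(I-\Gamma)^{-1}y\rangle}.$$

In general these eigenfunctions are neither bounded nor bounded away from zero.

Take $g(y)=C(1+|y|)$, $\psi(z)=3R|z|$ and $V(y)=c(1-a)|y|^2/2$. Since $|\Gamma y+\xi|^2\le a|y|^2+|\xi|^2/(1-a)$,

$$\varepsilon[V(y')-V(y)]\le-\varepsilon c(1-a)^2|y|^2/2+c|\xi|^2/2.$$

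The other terms in the exponent defining $A_\varepsilon$ grow linearly in $|y|+|\xi|$. Thus Condition 2.1 holds, and (1.1) is valid for every subsolution/control with $\bar W(\cdot,1)\le2F$.

## 7.2 Example: Geometric ergodicity is not enough

Let $S=\{0,1,\dots\}$ and $y_0=0$. From $0$ the chain jumps to $y\ge0$ with probability $2^{-y-1}$, and from $y\ge1$ it moves to $y-1$. The chain is geometrically ergodic. With $b_j=1_{\{Y_j=0\}}$,

$$e^{H(\alpha)}=(1+e^\alpha)/2,\qquad r(0;\alpha)=1,\qquad r(y;\alpha)=e^{\alpha-yH(\alpha)}\quad(y\ge1).$$

To estimate $P\{X_n\ge a\}$ with $3/4\le a<1$, the affine subsolution of [7, Section 9.2.1] uses $e^\alpha=a/(1-a)$. Then $e^{H(\alpha)}\ge2$. Consider the paths that stay at $0$ for $n-1$ steps and then jump to some $y\ge1$. For large $n$, their contribution to the second moment (3.2) is a positive multiple of $\sum_y2^{-y}e^{yH(\alpha)}=\infty$.

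## 7.3 Example: Two-sided exponential increments

Let the increments be iid with density $e^{-|z|}/2$, so that $H(\alpha)=-\log(1-\alpha^2)$ for $|\alpha|<1$. We estimate $P\{|X_n|\ge10\}$ with the two pieces

$$\bar W_\pm(x,t)=2\alpha^*(10\mp x)-2(1-t)H(\alpha^*),$$

where $\alpha^*$ maximizes $10\alpha-H(\alpha)$. Evaluating this expression at $\alpha=0.9$ shows that $\bar W^\delta(0,0)>14$ for $\delta\le1/2$. By Theorem 4.1 and Proposition 5.1, for fixed $\delta\le 1/2$ the mixture scheme has second moment at most $Ce^{-14n}$.

The same function $\bar W^\delta$ gives a subsolution/control with $K=1$ and $\alpha=w=-D\bar W^\delta/2$, as in [7, Remark 6.2]. By symmetry this scheme does not tilt the first step. Given $b_1\ge10n$, the event has probability at least $1/2$. Hence the second moment is at least $e^{-10n}/8$. The two implementations of one subsolution have different decay rates.

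# 8 Summary

The subsolution bound holds, in nonasymptotic form, under a drift condition and a jump inequality, and for Lipschitz constants of order $o(n)$. For exponential weighting we have found the smallest mollification parameter that is safe for all iid models and, with corrected weights, for all finite chains.

Some questions remain. We do not claim that the drift condition is necessary; Section 7.2 shows only that geometric ergodicity cannot replace it. Theorem 5.2 leaves the case $\theta=1$ undecided. The thresholds of Section 6 are worst-case values, and a particular model may tolerate less mollification.

# A Appendix. Proof of the main theorem

**Outline of the proof of Theorem 4.1.** We write the second moment as a product of one-step factors and bound each factor in two ways. The first bound uses (3.1) and is accurate for moderate steps. The second uses (4.1) and supplies integrability. We then combine them with the drift condition. Let $\|H\|\doteq\max_\Theta|H|$.

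## A.1 Representation

For $\varphi:\Theta\to\mathbb R$, let

$$[\varphi](x,t)\doteq\sum_k\rho_k\big(\varphi(\alpha_k)+\varphi(w_k)\big)(x,t).$$

If $\varphi$ is bounded by $B$ and has Lipschitz constant $B$, then

$$\big|[\varphi](x,t)-[\varphi](x',t')\big|\le2B\Lambda\big(|x-x'|+|t-t'|\big). \tag{A.1}$$

Define

$$\Phi(x,t,y)\doteq-n\bar W(x,t)+[\log r(y;\cdot)](x,t).$$

The last term is at most $2g(y)$ in absolute value. Put

$$D_j\doteq f_j^{-1}\exp\big\{\Phi(X_{j+1},(j+1)/n,Y_{j+1})-\Phi(X_j,j/n,Y_j)\big\}.$$

By (3.2) and the inequality $\bar W(\cdot,1)\le2F$,

$$\bar E(Z^n)^2\le e^{-n\bar W(0,0)+2g(y_0)}\,E\Big[e^{2g(Y_n)}\prod_{j=0}^{n-1}D_j\Big]. \tag{A.2}$$

## A.2 Two bounds for one step

Fix $j$ and $(X_j,Y_j)=(x,y)$. Write $t=j/n$, $(Y_{j+1},b_{j+1})=(y',z)$, $x'=x+z/n$ and $t'=t+1/n$.

Integrating (3.1) along the segment from $(x,t)$ to $(x',t')$ gives

$$n[\bar W(x,t)-\bar W(x',t')]\le\int_0^1\big[\langle\cdot,z\rangle-H\big](x+sz/n,t+s/n)\,ds.$$

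Apply (A.1) to the integrand, and also to $\varphi=\log r(y';\cdot)$. This yields

$$\Phi(x',t',y')-\Phi(x,t,y)\le[\ell](x,t)+e_j,\qquad e_j\doteq\frac{C\Lambda}n(1+|z|)^2g(y'),$$

where $C$ depends only on $R$ and $H$.

By Jensen's inequality, $\log f_j\ge\sum_k\rho_k\ell(\alpha_k)$. Therefore

$$m_j\doteq D_je^{-e_j}\le\exp\sum_k\rho_k\ell(w_k)\le\sum_k\rho_ke^{\ell(w_k)},$$

with all controls evaluated at $(x,t)$. Writing $E_j$ for conditional expectation given the first $j$ steps, we obtain

$$E_jm_j\le1. \tag{A.3}$$

For the second bound, let $J\doteq\log\sum_k\rho_ke^{\langle\alpha_k,z\rangle}$, again at $(x,t)$. By (4.1) and the inequality $\bar W_t\ge-2\|H\|$,

$$\Phi(x',t',y')-\Phi(x,t,y)\le J+\psi(z)+2\|H\|+2g(y)+2g(y').$$

Also $\log f_j\ge J-\|H\|-g(y)-g(y')$. Hence

$$m_j\le D_j\le G_j\doteq\exp\big\{\psi(z)+3\|H\|+3g(y)+3g(y')\big\}. \tag{A.4}$$

Since $1-e^{-e_j}\le e_j$, it follows that

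$$D_j\le m_j+e_jG_j. \tag{A.5}$$

## A.3 Verification

Let $\varepsilon\in(0,1]$ and $v_j\doteq V(Y_{j+1})-V(Y_j)$. Choose $C_1>0$ with $e^{C_1}\ge e^{3\|H\|}A_1$. Hölder's inequality, (A.3) and (A.4) give

$$E_j[m_je^{\varepsilon v_j}]\le(E_jm_j)^{1-\varepsilon}\big(E_j[G_je^{v_j}]\big)^\varepsilon\le e^{C_1\varepsilon}.$$

Because $g\le e^g$, we have $E_j[e_jG_je^{\varepsilon v_j}]\le CA_\varepsilon\Lambda/n$. Thus (A.5) implies

$$E_j[D_je^{\varepsilon v_j}]\le\exp\{C_1\varepsilon+CA_\varepsilon\Lambda/n\}. \tag{A.6}$$

For the last step we use (A.4) alone:

$$E_{n-1}\big[e^{2g(Y_n)}D_{n-1}e^{\varepsilon v_{n-1}}\big]\le e^{3\|H\|}A_\varepsilon.$$

Since $V\ge0$, we have $1\le e^{\varepsilon V(y_0)}\prod_je^{\varepsilon v_j}$. Insert this into (A.2) and condition successively on the earlier steps. The result is

$$\bar E(Z^n)^2\le A_\varepsilon\exp\big\{-n\bar W(0,0)+2g(y_0)+V(y_0)+3\|H\|+C_1\varepsilon n+CA_\varepsilon\Lambda\big\}.$$

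Renaming $\varepsilon$ proves the first assertion. If $V\equiv0$, we use (A.3) in place of Hölder's inequality, and the term $C_1\varepsilon$ disappears from (A.6). ■

# B Appendix. Proofs for the jump inequality

**Proof of Proposition 5.1.** Let $J$ denote the logarithmic term in (4.1). In case 1, $|D\bar W|\le2R$ and $J\ge-R|z|$.

In case 2, integrating (3.1) in $x$ bounds the left side of (4.1) by $\max_k\langle\alpha_k,z\rangle+\sigma(z)$. Moreover, $\max_k\langle\alpha_k,z\rangle\le J-\log\rho_*$.

In case 3, let $\eta\doteq2/(n\delta)\le1$. The left side of (4.1) equals

$$\frac2\eta\log\sum_k\rho_ke^{\eta\langle\alpha_k,z\rangle}.$$

By Jensen's inequality this is at most $2J$, and $J\le\sigma(z)$.

For the final assertion, choose finitely many points $a_i$ in the given neighborhood whose convex hull contains a $\kappa$-neighborhood of $\Theta$, for some $\kappa>0$. The vertices of a cover by small cubes will do. Then $(1+|z|)^2e^{\sigma(z)}\le C\sum_ie^{\langle a_i,z\rangle}$. ■

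**Proof of Theorem 5.2, part 1.** Choose a unit vector $\nu$ such that $\lambda\doteq\sup\{s:H(s\nu)<\infty\}$ is finite. It is positive by assumption. Fix $s\in(\lambda/2,\lambda)$ and $\lambda'\in(\lambda,2s)$. Let $u\doteq\langle\nu,b_1\rangle$ and $m\doteq E|u|+1$. For large $a$ there is a number $c$ with

$$\lambda'(a+m)<c<2sa-2H(s\nu).$$

Let $A\doteq\{x:\langle\nu,x\rangle\ge a\}$ and $\Theta\doteq[0,s]\nu$. Let $\bar W^\delta$ be the exponential weighting of

$$\bar W_1=2s(a-\langle\nu,x\rangle)-2(1-t)H(s\nu),\qquad \bar W_2=c.$$

Use the single control $\alpha=w=\rho_1s\nu$, with $\rho_1$ as in (5.1). Convexity of $H$ and $H(0)=0$ give (3.1). Also $\bar W^\delta(\cdot,1)\le\bar W_1(\cdot,1)\le0$ on $A$.

Write $\alpha(0,0)=\kappa\nu$. As $\delta\to0$ we have $\kappa\to0$ and $\bar W^\delta(0,0)\to c$. Fix $\delta$ so small that $\lambda'-\kappa>\lambda$ and $\bar W^\delta(0,0)>\lambda'(a+m)$.

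Given a first step with $u\ge n(a+m)$, the probability of $\{X_n\in A\}$ tends to one uniformly, by the law of large numbers. The second moment of the remaining part of the estimator is at least the square of this probability. So for large $n$,

$$\bar E(Z^n)^2\ge\tfrac12e^{H(\kappa\nu)}E\big[e^{-\kappa u};\,u\ge n(a+m)\big].$$

If (1.1) held, the last expectation would be $O(e^{-\lambda'n(a+m)})$. Then $Ee^{(\lambda''-\kappa)u}$ would be finite for every $\lambda''\in(\kappa,\lambda')$. This contradicts $\lambda'-\kappa>\lambda$.

**Proof of part 2.** If (5.2) holds with $\theta<1$, then (4.1) holds with $\psi=\theta h$. Condition 2.1 holds with $g\equiv1$ and $V\equiv0$. The argument of Appendix A applies to any range of steps and any starting point, so the bound holds locally.

Conversely, fix $x$, $\zeta\ne0$ and $t<t'$, and let $0<\varepsilon<|\zeta|$. Restrict the first increment to the ball of radius $n\varepsilon$ about $n\zeta$. The integral of the reciprocal of its sampling density over this ball, with respect to $\mu$, is at least

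$$\exp\Big\{-n\Big[\sup_{|\zeta'-\zeta|\le\varepsilon}h(\zeta')+\langle\alpha(x,t),\zeta\rangle+R\varepsilon+o(1)\Big]\Big\}.$$

Given the first increment, the second moment of the remaining part is at least the square of its mean. By Jensen's inequality, together with $|D\bar W|\le2R$ and $E|b_1|<\infty$, this is at least

$$\exp\big\{-n\big[\bar W(x+\zeta,t')+C(\varepsilon+t'-t)+o(1)\big]\big\}.$$

If the bound holds locally, then $\bar W(x,t)$ is at most the sum of the two limiting rates. Letting $\varepsilon\downarrow0$ and $t'\downarrow t$ gives (5.2) with $\theta=1$ for $t<1$. The case $t=1$ follows by continuity. ■

# C Appendix. Proofs for the mollification thresholds

Throughout this appendix, $q\doteq p-1$ and $\eta\doteq2/(n\delta)$.

## C.1 Time reversal

**Lemma C.1** *Let $\rho$ be a probability vector, let $\phi_k>0$, and let $\rho'$ be the probability vector with $\rho'_k\propto\rho_k\phi_k^\eta$. If $0<\eta\le p/q$, then*

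$$\Big(\sum_k\rho_k\phi_k^\eta\Big)^{p/\eta}\le\Big(\sum_k\rho_k\phi_k\Big)^q\sum_k\rho'_k\phi_k.$$

**Proof.** The function $m(a)\doteq\log\sum_k\rho_k\phi_k^a$ is convex, and $m(0)=0$. Give the points $0$, $1$ and $\eta+1$ the nonnegative masses $p/\eta-q$, $q$ and $1$. The total mass is $1+p/\eta$ and the barycenter is $\eta$. Hence

$$(1+p/\eta)\,m(\eta)\le q\,m(1)+m(\eta+1).$$

Since $\log\sum_k\rho'_k\phi_k=m(\eta+1)-m(\eta)$, this is the assertion. ■

**Proof of Theorem 6.1, part 1.** The hypothesis on $\delta$ says that $\eta\le p/q$. For $s\in\mathbb R^d$, define

$$M_k(s,j)\doteq e^{-n\bar W_k(s/n,j/n)/2},\qquad M(s,j)\doteq\Big(\sum_kM_k(s,j)^\eta\Big)^{1/\eta}=e^{-n\bar W^\delta(s/n,j/n)/2}.$$

The weights are $\rho_k=(M_k/M)^\eta$. With $\phi_k(z)\doteq e^{\langle\alpha_k,z\rangle-H(\alpha_k)}$, we have $M_k(s+z,j+1)=M_k(s,j)\phi_k(z)$. Let

$$f(s,j;z)\doteq\sum_k\rho_k(s/n,j/n)\phi_k(z).$$

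For fixed $(s,j)$ this is a probability density with respect to the law $\mu$ of the increments. Lemma C.1 states that

$$\Big(\frac{M(s+z,j+1)}{M(s,j)}\Big)^pf(s,j;z)^{-q}\le f(s+z,j+1;z).$$

Put $T_j\doteq b_1+\dots+b_j$. Since $e^{-nF(X_n)}\le M(T_n,n)$, formula (3.2) gives

$$\bar E(Z^n)^p\le M(0,0)^p\,I(0),\qquad I(s)\doteq E\prod_{j=1}^nf(s+T_j,j;b_j).$$

It remains to show that $I(0)\le Cn^{2d}$.

As a function of $s$, $\log\rho_k(s/n,j/n)$ has Lipschitz constant $2\eta R$. Thus $I(0)\le e^{2\eta R}I(s)$ for $|s|\le1/n$, and

$$I(0)\le Cn^d\int_{|s|\le1/n}I(s)\,ds. \tag{C.1}$$

For fixed values $z_1,\dots,z_n$ of the increments, substitute $s'=s+z_1+\dots+z_n$. By Tonelli's theorem the integral in (C.1) becomes

$$\int_{\mathbb R^d}Q_{s'}\big\{|s'-z_1-\dots-z_n|\le1/n\big\}\,ds',$$

where

$$Q_{s'}(dz_1\cdots dz_n)\doteq\prod_{j=1}^nf(s'-z_n-\dots-z_{j+1},\,j;\,z_j)\,\mu(dz_j).$$

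This is a probability measure: one draws $z_n$ first, then $z_{n-1}$, and so on.

Under $Q_{s'}$, each $z_j$ is drawn from a mixture of the laws $\phi_k\mu$. These laws have moments of all orders, because $H$ is finite near $\alpha_k$. By Minkowski's inequality, the $(d+1)$st absolute moment of $z_1+\dots+z_n$ is at most $Cn^{d+1}$, uniformly in $s'$. By Markov's inequality, the integrand above is at most $C(n/|s'|)^{d+1}$ for $|s'|\ge2n$. It is at most one elsewhere. The integral is therefore at most $Cn^d$, and (C.1) completes the proof.

**Proof of parts 2 and 3.** Here $\eta\le1$. Let

$$\tilde M_k(j)\doteq M_k(T_j,j)\,r(Y_j;\alpha_k),\qquad \tilde M\doteq\Big(\sum_k\tilde M_k^\eta\Big)^{1/\eta}.$$

Then $\tilde\rho_k=(\tilde M_k/\tilde M)^\eta$ and $\tilde M_k(j+1)=\tilde M_k(j)e^{\ell(\alpha_k)}$. By Jensen's inequality,

$$\sum_k\tilde\rho_ke^{\ell(\alpha_k)}\ge\Big(\sum_k\tilde\rho_ke^{\eta\ell(\alpha_k)}\Big)^{1/\eta}=\frac{\tilde M(j+1)}{\tilde M(j)}.$$

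With the corrected weights, therefore, $Z^n\le e^{-nF(X_n)}\tilde M(0)/\tilde M(n)$. We have $\tilde M(0)\le CM(0,0)$ and $\tilde M(n)\ge e^{-nF(X_n)}\inf_{k,y}r(y;\alpha_k)$. This proves part 2.

If $|\log r(\cdot;\alpha_k)|\le g_0$ for all $k$, then $\rho_k\ge e^{-2\eta g_0}\tilde\rho_k$. Using the weights (5.1) thus multiplies the bound by at most $e^{2\eta g_0n}=e^{4g_0/\delta}$. This proves part 3. ■

## C.2 A family of finite models

Let $\pi_1,\dots,\pi_K$ be irreducible aperiodic transition matrices on a finite set, all with the same support. Let $Y$ have transition matrix $\pi\doteq K^{-1}\sum_k\pi_k$. Given functions $u_k$ on the state space, let the increment for a transition $y\to y'$ be the vector in $\mathbb R^K$ with coordinates

$$b^k(y,y')\doteq\log\frac{\pi_k(y,y')}{\pi(y,y')}-u_k(y')+u_k(y).$$

Passing to the chain of consecutive pairs puts this in the form of [7]. That chain is finite, irreducible and aperiodic, so [7, Condition 4.1] holds. The increments are iid if each $\pi_k$ has identical rows and $u_k=0$.

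Let $\alpha_k$ be the $k$th unit vector. Then $H(\alpha_k)=0$, $r(\cdot;\alpha_k)=e^{u_k}$, and the $k$th tilted chain has transition matrix $\pi_k$. Take

$$\bar W_k(x,t)\doteq2-2x_k,\qquad F(x)\doteq1-\max_kx_k.$$

For a path $\omega$, write $\pi_k(\omega)$ for its probability under $\pi_k$, and similarly $\pi(\omega)$. Up to factors bounded above and below,

$$e^{-nF(X_n)}=e^{-n}\max_k\pi_k(\omega)/\pi(\omega).$$

It follows that $\gamma=1$ and $\bar W(0,0)=2\gamma$. Let $Q$ be the sampling law. By (3.2), it suffices to show that

$$\Sigma_n\doteq\sum_\omega\frac{\max_k\pi_k(\omega)^p}{Q(\omega)^q}$$

grows exponentially.

Define the *score* of index $k$ after $j$ steps as

$$\pi_k(y_0,\dots,y_j)\,e^{u_k(y_0)-u_k(y_j)}.$$

The next step is drawn from $\sum_k\rho_k\pi_k(y_j,\cdot)$, where $\rho_k$ is proportional to the score raised to the power $2/(n\delta_n)$. From now on put $\eta\doteq2/c$. We use only one property of the weights, which holds whenever $0\le n\delta_n\le c$:

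$$\text{if the score of }k\text{ is at most }\tau<1\text{ times the largest score, then }\rho_k\le\tau^\eta. \tag{C.2}$$

In each example we bound the sampling probability of the first step by one.

## C.3 Proof of Theorem 6.2

**Part 1.** Here $\eta>p/q$. Fix an integer $K\ge\eta$, and let $\kappa\doteq1/(K+2)$, $\varepsilon\in(0,1)$ and $u_k=0$. The states are $1,\dots,K$, $\circ$ and $\dagger$. Every row of $\pi_k$ is the following distribution. It gives mass $\kappa\varepsilon$ to $k$, mass $\kappa$ to each other state in $\{1,\dots,K\}$, mass $\kappa\varepsilon^{(k-1)/K}$ to $\circ$, and the remaining positive mass to $\dagger$.

Consider the path with $(y_1,y_2,\dots)=(\circ,1,2,\dots,K,1,2,\dots)$. By induction, the scores after $j\ge1$ steps are

$$\kappa^j\varepsilon^{(j-1+i)/K},\qquad i=0,\dots,K-1,$$

in cyclic order, and the largest belongs to the index $y_{j+1}$. By (C.2), the next step has sampling probability at most

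$$\kappa\big[\varepsilon+(K-1)\varepsilon^{\eta/K}\big]\le\kappa K\varepsilon^{\eta/K}.$$

This single path gives

$$\Sigma_n\ge\kappa^p\Big[\kappa K^{-q}\varepsilon^{(p-q\eta)/K}\Big]^{n-1}.$$

Since $p<q\eta$, the bracket exceeds one for small $\varepsilon$.

**Part 2.** Here $\eta>1$. Let $N\ge2$ and $K=N+1$, take the states to be $1,\dots,K$, and let $u_k=0$. For distinct $i,j,k$, define

$$\pi_j(i,j)=\frac N{2N+1},\qquad \pi_k(i,j)=\frac1{2N+1},\qquad \pi_i(i,j)=\frac1{N(2N+1)},$$

$$\pi_k(i,i)=\frac2{2N+1},\qquad \pi_i(i,i)=\frac{2N}{2N+1}.$$

Each row of each matrix sums to one.

Consider the $N^{n-1}$ paths that stay at $y_0$ for the first step and change state at every later step. After the first step, the index equal to the current state has a score $N$ times that of every other index. A move from $i$ to $j\ne i$ preserves this configuration and divides the largest score by $2N+1$. By (C.2), such a move has sampling probability at most

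$$\frac{N^{-1}+N^{-\eta}(2N-1)}{2N+1}\le\frac{N^{-1}+2N^{1-\eta}}{2N+1}.$$

Therefore

$$\Sigma_n\ge\Big(\frac{2N}{2N+1}\Big)^p\Big[\frac N{2N+1}\big(N^{-1}+2N^{1-\eta}\big)^{-q}\Big]^{n-1}.$$

The bracket exceeds one for large $N$.

**Part 3.** Let $K$ be the least integer greater than $p/q$, and let $\varepsilon\in(0,1/2)$. The states are the residues modulo $K$, which also serve as indices, together with a state $*$. Take $y_0=*$.

Under every $\pi_k$, the chain moves from $*$ to $0$ or stays at $*$, each with probability $1/2$. From a residue $y$ it moves to $y+1$ with probability $\varepsilon$ if $y=k$ and with probability $1/2$ if $y\neq k$. Otherwise it moves to $*$. Let $u_k(y)\doteq-U1_{\{y=k\}}$, where $U$ is so large that

$$\big(e^{-U}/(2\varepsilon)\big)^\eta\le\varepsilon/K.$$

Consider the path $*,0,1,\dots,K-1,0,1,\dots$. At any time, the probabilities of this path under the various $\pi_k$ differ by a factor of at most $1/(2\varepsilon)$. So when the path is at the residue $y$, every index $k\ne y$ has a score at most $e^{-U}/(2\varepsilon)$ times that of $y$. By (C.2), the next step has sampling probability at most $2\varepsilon$.

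On the other hand, the path has probability at least $2^{-n}(2\varepsilon)^{n/K+1}$ under each $\pi_k$. Hence

$$\Sigma_n\ge(2\varepsilon)^{p+q}\Big[2^{-p}(2\varepsilon)^{p/K-q}\Big]^n.$$

Since $p/K<q$, the bracket exceeds one for small $\varepsilon$. ■
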